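# Random Confidences for signADAM: The Exact Cost of Learning from Gradient Signs at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. proved that a moving average of gradient signs reduces the $\ell_1$ norm of the gradient at rate $N^{-1/4}$, provided that the $N$ samples are used in batches of size $\sqrt N$. Under the same assumptions, we determine the optimal rate for every batch size. We draw the confidence factor of signADAM++ at random and let the learning rate depend on it. The resulting method still reads one symbol from $\{-1,0,1\}$ per coordinate. With batch size one it converges at rate $(\log N/N)^{1/4}$, without symmetric noise, bounded gradients or error feedback, and the momentum parameter does not enter the leading term. A matching lower bound, valid in high dimension for all methods that read such symbols, shows that the logarithm is necessary. The two bounds agree up to constants in their dependence on the batch size, the alphabet size and all coordinate-wise smoothness and noise constants. If the variance bound is replaced by a $p$-th moment bound with $p\ne2$, ternary symbols are as good as full-precision gradients.

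## 1 Introduction

Sign-based optimizers are attractive for training deep networks because they keep very little of each stochastic gradient. The algorithms signADAM and signADAM++ of Wang et al. [1] take the sign first and average afterwards. In signADAM++, coordinates below a *confidence factor* $\alpha$ are also set to zero.

The main theorem of [1] concerns $K$ steps with momentum $\beta$ and batch size $b=K$, so that $N=K^2$ samples are used. For initial gap $\Delta$, smoothness vector $L$ and noise vector $\sigma$, it states that

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|_1\le N^{-1/4}\Big[\sqrt{\|L\|_1}\Big(\Delta+\frac12+\frac{8\beta}{(1-\beta)^2}\Big)+2\|\sigma\|_1\Big].\tag{1}$$

Its proof treats the case $\alpha=0$.

The large batch removes almost all the noise before any sign is taken. Later work reached batch size one by averaging full-precision gradients before taking the sign, or by strengthening the assumptions. We ask what can be achieved when the sign comes first and the assumptions of [1] are kept, and we answer the question up to constant factors.

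Section 2 reviews earlier work. Sections 3 and 4 introduce the model and the algorithm. Section 5 states the results, and Section 6 compares them with known bounds. The proofs are in the appendices.

## 2 Related Work

### 2.1 Full-Precision Methods

For smooth non-convex problems with bounded variance, the optimal rate in the Euclidean norm is $N^{-1/4}$ [2, 3]. SIGNUM [4] takes the sign of a full-precision momentum and attains this rate with batch size one [5, 6]. The best bound we know for it under the assumptions of [1] is $(\Delta\|L\|_1\|\sigma\|_1^2/N)^{1/4}$, due to Yu et al. [7], who also treat heavy tails.

Tao et al. [8, 9] prove matching lower bounds for SIGN-SGD and SIGNUM under $\ell_\infty$-smoothness. The smaller constant $(\sum_i(L_i\sigma_i^2)^{1/3})^3$ appears in a lower bound for ADAGRAD [10]. Each of these $\ell_1$ lower bounds concerns one specific algorithm.

### 2.2 Quantization Methods

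SIGN-SGD can fail with small batches [11]. It converges if the batch is large [4] or if each sign is correct with probability above one half [12]. Error feedback [11], QSGD [13], TernGrad [14] and StoSignSGD [15] use a residual or a scale computed from full-precision gradients. Adding noise before the sign [16, 17] needs neither. However, the guarantees we know for it either assume bounded gradients or noise, or have a polynomially slower rate.

The scalar estimation problem is well understood. Lau and Scarlett [18] show that one-bit mean estimation loses a logarithmic factor exactly when the moment order is two. Pensia, Jog and Loh [19] find the corresponding loss for hypothesis testing with a finite alphabet. Luong et al. [20] use an importance-weighted, log-uniform threshold for bandits. Our quantizer and our multiscale noise adapt these scalar ideas. For optimization, lower bounds with few bits are known for convex problems [21, 22].

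### 2.3 What We Do

Our contributions are the following.

1. We give a randomized signADAM++ with a guarantee for every batch size and every momentum parameter (Theorem 1). At $b=K$ the bound is at most a constant times (1), and $(1-\beta)^{-2}$ improves to $(1-\beta)^{-1/2}$.
2. We prove that no method reading the same number of symbols per coordinate does better (Theorem 2). In particular, the large batch of [1] is necessary for the exact rate $N^{-1/4}$, but it saves only a logarithmic factor in samples.
3. We give a batch-one variant whose tuning, like that of [1], uses no problem constant other than $\|L\|_1$ (Theorem 3).

## 3 Motivation

### 3.1 Why a Fixed Confidence Factor Fails

Let a gradient coordinate equal $-a$ with probability $2/3$ and $4a$ with probability $1/3$, where $a>0$. Its mean is positive, but for $\alpha<a$ the expected symbol is $-1/3$. For $\alpha\ge a$, a noiseless gradient of size $a/2$ is ignored. No fixed $\alpha$ handles both cases.

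Integrating over $\alpha$ removes this bias, because

$$\int_0^A\operatorname{sign}(X)\,\mathbf 1\{|X|>\alpha\}\,d\alpha=\operatorname{sign}(X)\min\{|X|,A\}=:\operatorname{clip}_A(X).$$

We estimate this integral by importance sampling.

### 3.2 A Framework for Sign-First Methods

Fix integers $K,b,q\ge1$ and put $N=bK$. A **$q$-level method** runs for rounds $k=0,\dots,K-1$. In round $k$ it uses its random seed and the symbols received so far to choose a point $x_k\in\mathbb R^d$ and Borel maps $Q_{k,i}:\mathbb R\to\{-q,\dots,q\}$. It then receives

$$Q_{k,1}(\tilde g_{k,1}),\dots,Q_{k,d}(\tilde g_{k,d}),$$

where $\tilde g_k$ is the mean of $b$ stochastic gradients at $x_k$. Finally it outputs $x_K$. Its memory and computation are unlimited.

SIGN-SGD, signADAM and signADAM++ are 1-level methods. An **unrestricted method** may use arbitrary real-valued Borel maps, and so can see $\tilde g_k$ itself.

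## 4 Randomized signADAM++

Let $p\in(1,3]$ be the order of the available noise moment. The setting of [1] is $p=2$. For $s\ge0$ put

$$h=1+s,\qquad A=2(2h)^{p/(p-1)},\qquad \pi(t)=\frac{(h+t)^{1-p}}{Z}\quad(0\le t\le A),$$

where $Z$ makes $\pi$ a probability density. Cut $[0,A]$ into $q$ consecutive intervals of $\pi$-mass $1/q$. Independently draw $t_j$ from $\pi$ conditioned on the $j$-th interval, and define

$$\mathcal U_s(X)=\operatorname{sign}(X)\sum_{j=1}^q\frac{\mathbf 1\{|X|>t_j\}}{q\,\pi(t_j)}.$$

Given the thresholds, this depends on $X$ only through the symbol $\operatorname{sign}(X)\cdot\#\{j:|X|>t_j\}$. When $p\neq2$ we always use a single threshold.

**Algorithm 1 (Randomized signADAM++).**

*Input:* learning rate $\delta$, momentum $\beta\in[0,1)$, active coordinates $\mathcal A$, scales $\tau_i>0$ and ratios $s_i\ge0$.

*Initialize:* $x_0$ and $m_0=0$. For $k=0,\dots,K-1$:

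1. With fresh thresholds, set $U_{k,i}=\mathcal U_{s_i}(\tilde g_{k,i}/\tau_i)$ for $i\in\mathcal A$. Set $U_{k,i}=0$ for $i\notin\mathcal A$.
2. Set $m_{k+1}=\beta m_k+(1-\beta)U_k$.
3. Set $x_{k+1}=x_k-\delta m_{k+1}$.

For $p=2$ and $q=1$, this is signADAM++ with a shifted log-uniform confidence factor and with each sign weighted by an affine function of that factor.

## 5 Convergence Analysis

Let $f$ be continuously differentiable and write $g_k=\nabla f(x_k)$. The constants $c,C,c_1,C_0,\dots$ are positive and depend only on $p$.

**Assumption 1 (Global minimum).** The function $f$ has a minimum value $f^*$, and $f(x_0)-f^*\le\Delta$ for a given $\Delta>0$.

**Assumption 2 (Smoothness).** There are $L_i>0$ such that, with $\|v\|_L^2=\sum_iL_iv_i^2$,

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12\|y-x\|_L^2\qquad\text{for all }x,y.$$

**Assumption 3 (Noise).** Each oracle call at $x$ uses fresh randomness and returns $\tilde g$ with $\mathbb E\tilde g=\nabla f(x)$ and $\mathbb E|\tilde g_i-\partial_if(x)|^p\le\sigma_i^p$ for all $i$.

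For $p=2$ these are the assumptions of [1]. A moment bound of order above three implies the case $p=3$.

### 5.1 Main Results

Put $r=\max\{2,p/(p-1)\}$, $\bar\sigma_i=\sigma_ib^{-1/r}$, and

$$\Phi(s)=\begin{cases}(1+s)^2\big(1+q^{-1}\log(1+s)\big),&p=2,\\(1+s)^r,&p\ne2.\end{cases}$$

Define the rate $\mathcal E>0$ and its coordinate shares $\epsilon_i>0$ by

$$\epsilon_i=\lambda L_i\min\{K,\Phi(\bar\sigma_i/\epsilon_i)\},\qquad \lambda=\frac{\Delta}{K\mathcal E},\qquad\sum_i\epsilon_i=\mathcal E.\tag{2}$$

For fixed $\lambda$, the first equation has a unique root. This root lies in $[\lambda L_i,K\lambda L_i]$ and increases continuously with $\lambda$. Hence (2) has exactly one solution.

**Theorem 1 (Non-convex convergence rate).** *Let Assumptions 1–3 hold. For any $K,b,q\ge1$ and $\beta\in[0,1)$, put*

$$\mathcal E_\beta=\max\Big\{\mathcal E,\sqrt{\tfrac{\Delta\|L\|_1}{(1-\beta)K}}\Big\},\qquad\lambda_\beta=\frac{\Delta}{K\mathcal E_\beta}.$$

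*Run Algorithm 1 with*

$$\delta=c\lambda_\beta,\quad\mathcal A=\{i:\Phi(\bar\sigma_i/\epsilon_i)\le K\},\quad\tau_i=\epsilon_i+\frac{\lambda_\beta L_i}{1-\beta},\quad s_i=\frac{\bar\sigma_i}{\tau_i}.$$

*Then*

$$\frac1K\sum_{k<K}\mathbb E\|g_k\|_1\le C\,\mathcal E_\beta.$$

*Moreover,*

$$\mathcal E_\beta\le C\sqrt{\frac{\Delta\|L\|_1}{(1-\beta)K}}+C\min\Big\{\frac{\|\sigma\|_1}{b^{1/r}},\Big(\frac{\Lambda\Delta S}{N}\Big)^{\frac1{r+2}}\Big\},\qquad S=\Big(\sum_i(L_i\sigma_i^r)^{\frac1{r+1}}\Big)^{r+1},\tag{3}$$

*where $\Lambda=1+q^{-1}\log(2K)$ if $p=2$, and $\Lambda=1$ otherwise.*

**Theorem 2 (Matching lower bound).** *Suppose that*

$$\max_i\epsilon_i\le c\,\mathcal E/(K\log 2K)^2.\tag{4}$$

*For every $q$-level method there are a function and an oracle satisfying Assumptions 1–3 for which*

$$\mathbb E\min_{0\le k\le K}\|g_k\|_1\ge c\,\mathcal E.$$

*If $p\ne2$, the same holds for every unrestricted method.*

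Condition (4) asks for high dimension. It holds, for example, if every pair $(L_i,\sigma_i)$ is shared by at least $C(K\log2K)^2$ coordinates.

By (2), $\mathcal E^2\ge\Delta\|L\|_1/K$. So the two theorems match throughout the nonempty range $0\le\beta\le1-\Delta\|L\|_1/(K\mathcal E^2)$.

**Corollary 1 (Samples, batch size and alphabet).** *Let $p=2$, let all $L_i$ be equal, and let all $\sigma_i$ be equal. For $\varepsilon\le c\sqrt{\Delta\|L\|_1}$ and sufficiently large $d$, the number of samples that the best $q$-level method with batch size $b$ needs to guarantee $\mathbb E\|g_K\|_1\le\varepsilon$ is*

$$N\asymp\frac{\Delta\|L\|_1}{\varepsilon^2}\left[b+\frac{\|\sigma\|_1^2}{\varepsilon^2}\Big(1+\frac1q\log\Big(1+\frac{\|\sigma\|_1}{\sqrt b\,\varepsilon}\Big)\Big)\right].$$

Theorem 1 uses the individual constants $L_i$ and $\sigma_i$. The next result avoids them by also taking the sign of the momentum. It remains a 1-level method.

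**Theorem 3 (Tuning with $\|L\|_1$ only).** *Let Assumptions 1–3 hold with $p=2$, and let $b=1$. Put $\ell=\|L\|_1$ and $\Lambda'=\log(1+6dK^2)$, and assume $K\ge\Lambda'$. Set*

$$a=\frac{\sqrt\ell}d,\qquad1-\beta=\frac1{72\sqrt{\Lambda'K}},\qquad\delta=\sqrt{\frac{1-\beta}{\ell K}}.$$

*In each round draw one confidence factor $\alpha_k$ with density $1/(\Lambda'(a+\alpha))$ on $[0,6K^2\sqrt\ell]$. Let*

$$U_{k,i}=\Lambda'(a+\alpha_k)\operatorname{sign}(\tilde g_{k,i})\mathbf 1\{|\tilde g_{k,i}|>\alpha_k\},$$

*update $m_{k+1}$ as in Algorithm 1, and set $x_{k+1}=x_k-\delta\operatorname{sign}(m_{k+1})$. Then*

$$\frac1K\sum_{k<K}\mathbb E\|g_k\|_1\le C\Big(\frac{\Lambda'}N\Big)^{1/4}\Big[\sqrt{\|L\|_1}\,(\Delta+1)+\|\sigma\|_1\Big].$$

### 5.2 Lemmas for the Upper Bound

The first lemma controls the quantizer for arbitrarily large gradients.

**Lemma 1.** *Let $X$ have mean $\mu$, with $\|X-\mu\|_{L^p}\le2h$. Put $U=\mathcal U_s(X)$, $\psi=\mathbb EU$ and $\nu=\min\{|\mu|,A/2\}$. Then*

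$$\mu\psi\ge\tfrac12|\mu|+\tfrac14(1+\nu^2)-1,\qquad\psi^2\le5(1+\nu^2),\qquad\mathbb EU^2\le C\Phi(s)(1+\nu^2).$$

The second shows that the factor $1/(1-\beta)$ multiplies only the mean of the update. Its auxiliary sequence and variance splitting are standard for momentum methods; see [23].

**Lemma 2.** *Under Assumption 2, run steps 2–3 of Algorithm 1 with any bounded random vectors $U_k$. Let $\psi_k$ be the mean of $U_k$ given the past, and put*

$$\tilde x_k=x_k-\frac{\delta\beta}{1-\beta}m_k,\qquad V_n=\sum_{k<n}\mathbb E\Big[\frac{\|\psi_k\|_L^2}{1-\beta}+\|U_k\|_L^2\Big].$$

*Then*

$$\mathbb Ef(\tilde x_n)+\delta\sum_{k<n}\mathbb E\langle g_k,\psi_k\rangle\le f(x_0)+2\delta^2V_n,\qquad\sum_{k<n}\mathbb E\|\tilde x_k-x_k\|_L^2\le\frac{2\delta^2V_n}{1-\beta}.$$

### 5.3 Lemmas for the Lower Bound

Call two laws $P_+,P_-$ on $\mathbb R$ **$\eta$-close** for a class of methods if, for every map $Q$ that the class allows, the image laws have Hellinger affinity

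$$\int\sqrt{d(QP_+)\,d(QP_-)}\ge1-\eta.$$

**Lemma 3.** *For every $s\ge0$ there are two laws with means $+1$ and $-1$ and centered $L^p$ norms at most $2b^{1/r}s$, such that the laws $P_\pm$ of their $b$-sample means are $C_2/\Phi(s)$-close for $q$-level methods. Here $C_2\ge1$. If $p\ne2$, they are also $C_2/\Phi(s)$-close for unrestricted methods.*

The noise used in [3] reveals a new direction all at once, and signs suffice to detect that event. We need a function on which progress requires solving many of the tests in Lemma 3.

We use two blocks of coordinates. The first records progress along a chain. The second must be aligned with a fresh hidden sign vector before each link opens. Random chains, soft clipping and smooth progress indicators come from [2, 3]. The second block is what lets the testing bound enter.

Fix smooth functions $\Gamma$ and $\rho$ with these properties:

- $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$, and $\Gamma'>0$ on $(0,1)$.
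- $\rho$ is odd, $\rho(t)=t$ on $[-1,1]$, $0\le\rho'\le1$, and $\rho'=0$ outside $[-2,2]$. In particular $|\rho|\le2$.

For $y\in\mathbb R^T$ and $z\in[-2,2]^T$, with $y_0=4$, define

$$\theta_j(y)=\Gamma(y_{j-1}-2)\Big[1-\Gamma\Big(\sum_{l\ge j}\Gamma(y_l-1)\Big)\Big],$$

$$H(y,z)=\sum_{j=1}^T\theta_j(y)\big[z_j+\Gamma(4z_j-1)(2+\rho(y_j))\big],\qquad G=H+B\sum_{j=1}^T\Gamma\Big(\frac{2y_j-1}6\Big).$$

Appendix D fixes absolute constants $B$ and $C_0\ge1$, where $C_0$ bounds all first partial derivatives of $G$. Put $R=4C_0T$.

Take disjoint index sets $I_1,I_2$ and weights $w_i>0$ that sum to one on each set. Write $\|\zeta\|_w^2=\sum_iw_i\zeta_i^2$. For sign vectors $v_j\in\{\pm1\}^{I_1}$ and $u_j\in\{\pm1\}^{I_2}$, put

$$y_j(x)=\sum_{i\in I_1}w_iv_{j,i}R\rho(x_i/R),\qquad z_j(x)=\sum_{i\in I_2}w_iu_{j,i}\rho(x_i),$$

$$F(x)=\tfrac14\|x\|_w^2-G(y(x),z(x)).$$

**Lemma 4.** *At every point, at most one $\partial_{z_j}G$ is nonzero. Suppose that*

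$$\Big|\sum_{i\in I_1}w_iv_{j,i}v_{l,i}\Big|\le1/R\qquad\text{for all }j\ne l.\tag{5}$$

*Then $F(0)-\min F\le CT$ and $|\nabla^2F(x)[\zeta,\zeta]|\le C\|\zeta\|_w^2$. Moreover, $\|\nabla F(x)\|_1\ge1/12$ whenever $y_T(x)<1$.*

The batch gradient for $F$ in round $k$, at the query $x$, is

$$\tilde g_{k,i}=\begin{cases}w_i\big(x_i/2-\rho'(x_i/R)\sum_j\partial_{y_j}G\;v_{j,i}\big),&i\in I_1,\\[2pt] w_i\big(x_i/2-\rho'(x_i)\sum_j\partial_{z_j}G\;W_{k,j,i}\big),&i\in I_2.\end{cases}\tag{6}$$

Given the sign vectors, the $W_{k,j,i}$ are independent with laws $P_{u_{j,i}}$. Replacing $W_{k,j,i}$ by its mean $u_{j,i}$ gives $\nabla F(x)$. Since (6) is affine in $W$, it is the mean of $b$ independent calls that use the single-sample laws of Lemma 3.

**Lemma 5.** *Let $1\le n\le K$, and let $P_\pm$ be $C_2/n$-close for the class of methods considered. Put $m=\lfloor2^{-19}n/C_2\rfloor$ and $T=\lceil2K/(m+1)\rceil$. Suppose that $\max_iw_i\le c/(K^2\log2K)$, and draw all sign vectors independently and uniformly. Then for any method in the class, with probability at least $1/2$, (5) holds and $y_T(x_k)<1$ for all $k\le K$.*

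## 6 Comparison with Earlier Bounds

The table lists leading terms for $p=2$, up to constants.

| Method | Reads | Batch size | Leading term |
|---|---|---|---|
| signADAM [1] | signs | $\sqrt N$ | $N^{-1/4}[\sqrt{\Vert L\Vert_1}(\Delta+(1-\beta)^{-2})+\Vert\sigma\Vert_1]$ |
| SIGNUM [7] | real numbers | $1$ | $(\Delta\Vert L\Vert_1\Vert\sigma\Vert_1^2/N)^{1/4}$ |
| Theorem 1, $q=1$ | 3 symbols | $1$ | $(\Delta S\log N/N)^{1/4}$ |
| Theorem 1, $q=\lceil\log 2N\rceil$ | $\log_2\log N+O(1)$ bits | $1$ | $(\Delta S/N)^{1/4}$ |

**The setting of [1].** At $b=K$, (3) is at most

$$CN^{-1/4}\Big[\sqrt{\Delta\|L\|_1/(1-\beta)}+\|\sigma\|_1\Big].$$

By the AM–GM inequality, this is at most a constant times (1).

**Unequal coordinates.** Hölder's inequality gives $S\le\|L\|_1\|\sigma\|_1^r$, and the gap can be arbitrarily large. For $p=2$, let half the pairs $(L_i,\sigma_i)$ equal $(1,t)$ and half equal $(t^2,1)$. Then $S=d^3t^2$, while $\|L\|_1\|\sigma\|_1^2\ge d^3/8$.

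**Batches versus bits.** Fix $\Delta$, $\|L\|_1$ and $\|\sigma\|_1>0$ in Corollary 1. With ternary symbols, $N=O(\varepsilon^{-4})$ is possible only if $b\asymp\varepsilon^{-2}$. With $b=1$, it is possible exactly when $q=\Omega(\log(1/\varepsilon))$.

**Other moments.** For $p<2$, ternary symbols and batch size one give the rate $N^{-(p-1)/(3p-2)}$, which [7] obtains from full-precision gradients. For $p>2$ they give $N^{-1/4}$.

## 7 Conclusions

A random confidence factor makes signADAM++ optimal among sign-first methods at every batch size. Under finite variance, taking the sign before averaging costs exactly a logarithmic factor in samples.

The results have three limits. The lower bound needs the dimension condition (4). For $p=2$ it concerns coordinate-wise quantizers chosen before the sample is seen, so it does not cover SIGNUM or error feedback. The sharp upper bound needs the constants $\Delta$, $L_i$ and $\sigma_i$, and without them we prove only Theorem 3.

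## References

[1] D. Wang, Y. Liu, W. Tang, F. Shang, H. Liu, Q. Sun, L. Jiao. signADAM: Learning confidences for deep neural networks. arXiv:1907.09008.

[2] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[4] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. arXiv:1802.04434.

[5] T. Sun, Q. Wang, D. Li, B. Wang. Momentum ensures convergence of SIGNSGD under weaker assumptions. ICML, 2023.

[6] W. Jiang, D. Yu, S. Yang, W. Yang, Z. Li, L. Zhang. Better convergence guarantees for sign-based momentum methods. arXiv:2507.12091.

[7] D. Yu, H. Tao, Y. Wan, L. Luo, L. Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425.

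[8] H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD. arXiv:2605.06615.

[9] H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins. arXiv:2611.41906.

[10] R. Jiang, D. Maladkar, A. Mokhtari. Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592.

[11] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. arXiv:1901.09847.

[12] M. Safaryan, P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. arXiv:1905.12938.

[13] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[14] W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. NeurIPS, 2017.

[15] D. Yu, R. Pan, Y. Liu, D. Zou, T. Zhang. StoSignSGD. arXiv:2604.15416.

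[16] X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS, 2020.

[17] Z. Tang, Y. Wang, T.-H. Chang. z-SignFedAvg: A unified stochastic sign-based compression for federated learning. AAAI, 2024.

[18] I. Lau, J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.

[19] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2024.

[20] K. Luong et al. Nearly optimal fixed-confidence best-arm identification with 1-bit feedback. arXiv:2610.02771.

[21] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

[22] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

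[23] Y. Liu, Y. Gao, W. Yin. An improved analysis of stochastic gradient descent with momentum. NeurIPS, 2020.

[24] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

[25] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

[26] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[27] E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.

## APPENDIX A: Proof of Lemma 1

Integrating over the thresholds gives $\mathbb E[U\mid X]=\operatorname{clip}_A(X)$. Write $X=\mu+\xi$. If $|\mu|\le A/2$, then

$$|\psi-\mu|\le\mathbb E(|\xi|-A/2)_+\le(2h)^p(A/2)^{1-p}=1.$$

For a fixed law of $\xi$, the mean $\psi$ is nondecreasing in $\mu$, and $|\psi|\le A$. So for every $\mu$,

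$$\mu\psi\ge|\mu|(\nu-1),\qquad|\psi|\le2\nu+1.$$

The latter inequality gives the second claim.

If $|\mu|\ge2$, then $\nu\ge2$ and $|\mu|(\nu-1)\ge|\mu|\nu/2\ge|\mu|/2+\nu^2/4$. If $|\mu|<2$, then $\nu=|\mu|$, and the first claim follows from $\frac34(\nu-1)^2\ge0$.

For the third claim put $Y=\min\{|X|,A\}$, so that $Y\le2\nu+|\xi|$. Then

$$D:=\mathbb E\int_0^Y\frac{dt}{\pi(t)}\le Z\,\mathbb E(h+Y)^p\le Z(3h+2\nu)^p\le CZh^p(1+\nu^2).$$

The last step is immediate for $p\le2$. For $p>2$ it uses $\nu^{p-2}\le(A/2)^{p-2}\le(2h)^p$.

With a single threshold, $\mathbb EU^2=D$. For $p<2$ we have $Zh^p\le A^{2-p}h^p/(2-p)\le Ch^{p/(p-1)}$. For $p>2$ we have $Zh^p\le h^2/(p-2)$.

For $p=2$ we have $Z=\log(1+8h)$. The $q$ summands of $U$ are independent given $X$, so

$$\mathbb EU^2\le\mathbb EY^2+D/q\le Ch^2(1+Z/q)(1+\nu^2)\le C\Phi(s)(1+\nu^2).\qquad\blacksquare$$

## APPENDIX B: Proof of Lemma 2

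Let $\|g\|_*^2=\sum_ig_i^2/L_i$. We use two standard facts:

$$\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|_L,\qquad\|\nabla f(x)\|_*^2\le2(f(x)-\inf f).\tag{7}$$

The first holds because every mollification of $f$ has Hessian between $\pm\operatorname{diag}(L)$. The second follows by minimizing the quadratic upper bound in Assumption 2.

In $m_k=(1-\beta)\sum_{t<k}\beta^{k-1-t}U_t$, split $U_t=\psi_t+(U_t-\psi_t)$. Apply Jensen's inequality to the first part and orthogonality of martingale differences to the second. This gives

$$\sum_{k<n}\mathbb E\|m_k\|_L^2\le2\sum_{k<n}\mathbb E\|\psi_k\|_L^2+2(1-\beta)\sum_{k<n}\mathbb E\|U_k\|_L^2=2(1-\beta)V_n,$$

which proves the second claim.

Next, $\tilde x_0=x_0$ and $\tilde x_{k+1}=\tilde x_k-\delta U_k$. By Assumption 2 and (7),

$$\mathbb Ef(\tilde x_{k+1})\le\mathbb E\Big[f(\tilde x_k)-\delta\langle g_k,\psi_k\rangle+\delta\|\tilde x_k-x_k\|_L\|\psi_k\|_L+\tfrac{\delta^2}2\|U_k\|_L^2\Big].$$

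Sum over $k<n$. By Cauchy–Schwarz, the third terms contribute at most

$$\delta\sqrt{2\delta^2V_n/(1-\beta)}\,\sqrt{(1-\beta)V_n}=\sqrt2\,\delta^2V_n.$$

The last terms contribute at most $\delta^2V_n/2$. ∎

## APPENDIX C: Proof of Lemma 3

If $s<4$, take point masses at $\pm1$ and $C_2\ge\sup_q\Phi(4)$. Now let $s\ge4$. Recall that applying a map cannot decrease the affinity.

**Case $p<2$.** Let a sample equal $\pm bs^r$ with probability $1/(bs^r)$, and zero otherwise. Its centered $L^p$ norm is at most $2b^{1/r}s$. Under both laws, the batch mean is zero with probability at least $1-s^{-r}$. So the affinity is at least $1-s^{-r}$.

**Case $p>2$.** Take $\mathcal N(\pm1,bs^2)$. The batch means have affinity $e^{-1/(2s^2)}\ge1-1/(2s^2)$.

**Case $p=2$.** The Gaussian pair is $1/(2s^2)$-close. We construct a second pair that is $Cq/(s^2\log s)$-close, and the better of the two proves the lemma. It is a compound Poisson version of the multiscale examples in [18, 19]. The Poisson structure lets one calculation cover all batch sizes.

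Put $M=\lfloor\log_2s\rfloor-1\ge1$. For $1\le l\le M$ let

$$a_l=\frac{2^ls}{\sqrt M},\qquad\kappa_l=\frac{2^l}{s\sqrt M}\le\frac12.$$

For $t\in[-1,1]$, let $N_l^\pm$ be independent Poisson variables with means $4^{-l}(1\pm t\kappa_l)/2$. Let $P_t$ be the law of

$$W=\sum_la_l(N_l^+-N_l^-).$$

It has mean $t$ and variance $s^2$. To obtain a single sample, divide the Poisson means by $b$ and multiply the $a_l$ by $b$. Such a sample has mean $t$ and variance $bs^2$, and the mean of $b$ of them has law $P_t$. We take $P_\pm=P_{\pm1}$.

Fix a Borel set $D$ and put $\phi(t)=P_t(D)$. The laws $P_t$ have the same atoms, so $\phi$ is either identically zero or everywhere positive. Assume the latter.

The variable $N_l=N_l^++N_l^-$ is Poisson with mean $4^{-l}$ for every $t$. So the $t$-derivative of the log-likelihood of the counts is

$$\sum_l\kappa_l\Big(\frac{N_l^+}{1+t\kappa_l}-\frac{N_l^-}{1-t\kappa_l}\Big),$$

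whose absolute value is at most $2\sum_l\kappa_lN_l$. Since $\mathbb EN_l^4\le15\cdot4^{-l}$, Hölder's inequality gives

$$\mathbb E[N_l\mathbf 1\{W\in D\}]\le\min\{4^{-l},\,2^{1-l/2}\phi^{3/4}\}.$$

Splitting the sum at $2^l=\phi^{-1/2}$, we obtain

$$|\phi'|\le\frac2{s\sqrt M}\sum_l\min\{2^{-l},\,2^{1+l/2}\phi^{3/4}\}\le\frac{18\sqrt\phi}{s\sqrt M}.$$

Thus $|\sqrt{\phi(1)}-\sqrt{\phi(-1)}|\le18/(s\sqrt M)$.

For a map with $2q+1$ values, one minus the affinity is half the sum of these squared differences over its level sets. It is therefore at most $162(2q+1)/(s^2M)$. ∎

## APPENDIX D: Proof of Lemma 4

**Bounds on $G$.** Write $\Sigma_j=\sum_{l\ge j}\Gamma(y_l-1)$. If $\theta_{j'}(y)>0$ and $j<j'$, then $y_{j'-1}>2$. This forces $\Sigma_j\ge1$ and $\theta_j(y)=0$. So at most one $\theta_j$ is nonzero at any point.

All derivatives of $\Gamma$ vanish outside $(0,1)$, so all derivatives of $\theta_j$ vanish wherever $\theta_j$ does. Hence only one summand of $H$, and only one $z_j$, contributes to the derivatives at any point.

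A nonnegative function with bounded second derivative satisfies $\Gamma'^2\le2\|\Gamma''\|_\infty\Gamma$. Therefore $\|\nabla\Sigma_j\|_2^2\le C\Sigma_j$, which is at most $C$ wherever $\theta_j\neq0$. The Hessian of $\Sigma_j$ is diagonal and bounded. It follows that $|H|$, $\|\nabla H\|_2$ and $\|\nabla^2H\|_{\rm op}$ are bounded independently of $T$.

Since $\Gamma'$ is bounded below on $[1/6,5/6]$, we can fix an absolute constant $B>0$ such that

$$\partial_{y_j}G\ge2\qquad\text{whenever }y_j\in[1,3].\tag{8}$$

Then fix an absolute $C_0\ge1$ that bounds $|G|/T$, all first partial derivatives of $G$, and $\|\nabla^2G\|_{\rm op}$. The function $F$ is coercive, and $F(0)-\min F\le2C_0T$.

**Smoothness.** Let $\dot y,\dot z$ be the derivatives of $y(x),z(x)$ in a direction $\zeta$. By (5), the weighted Gram matrix of the $v_j$ has norm at most $1+T/R\le2$. So $\|\dot y\|_2^2\le2\|\zeta\|_w^2$. Also $|\dot z_j|\le\|\zeta\|_w$, and only one $z_j$ matters. The term of $\nabla^2F[\zeta,\zeta]$ involving $\nabla^2G$ is therefore at most $3C_0\|\zeta\|_w^2$ in absolute value.

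Put $a_i=\sum_j\partial_{y_j}G\,v_{j,i}$, so that $|a_i|\le R/4$. Up to sign, the other terms are

$$\tfrac12\|\zeta\|_w^2,\qquad\sum_{i\in I_1}w_i\frac{a_i}R\rho''(x_i/R)\zeta_i^2,\qquad\sum_{i\in I_2}w_i\rho''(x_i)\zeta_i^2\sum_j\partial_{z_j}G\,u_{j,i}.$$

Each is at most $C\|\zeta\|_w^2$ in absolute value.

**Large gradient.** For $i\in I_1$ let $e_i=R\rho(x_i/R)/2-a_i$. If $|x_i|\le R$, then $\partial_iF=w_ie_i$. Otherwise $|\partial_iF|\ge w_i|x_i|/4$ and $|e_i|\le3|x_i|/4$. In both cases $w_i|e_i|\le3|\partial_iF|$. Pairing with $v_j$ and using (5) gives

$$3\|\nabla F\|_1\ge\Big|\sum_{i\in I_1}w_iv_{j,i}e_i\Big|\ge\big|\partial_{y_j}G-y_j/2\big|-\tfrac14.\tag{9}$$

If some $y_j\in[1,3]$, then (8) and (9) give $\|\nabla F\|_1\ge1/12$.

Otherwise let $j-1\ge0$ be the last index with $y_{j-1}>3$. Since $y_T<1$, we have $j\le T$, and $y_l<1$ for all $l\ge j$. Thus $\theta_j\equiv1$ near $y$. Note that

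$$\rho'(t)-t/2\ge1/2\qquad\text{for all }t\le1.\tag{10}$$

If $z_j\ge1/2$, then $\partial_{y_j}G\ge\rho'(y_j)$, and (9) and (10) give the claim.

If $z_j<1/2$, put $t_i=u_{j,i}x_i$ for $i\in I_2$. Since $\partial_{z_j}G\ge1$, (10) gives $-u_{j,i}\partial_iF\ge w_i/2$ whenever $t_i\le1$. Let $\omega$ be the total weight of these coordinates. Then

$$\tfrac12>z_j=\sum_{i\in I_2}w_i\rho(t_i)\ge(1-\omega)-2\omega.$$

So $\omega>1/6$, and $\|\nabla F\|_1\ge1/12$. ∎

## APPENDIX E: Proof of Lemma 5

Write $\bar w=\max_iw_i$ and $\eta=C_2/n$. We have $m\le K$, $T\le2K$ and $R\le8C_0K$. So if $c$ is small enough, each of

$$T^2e^{-1/(2R^2\bar w)},\qquad(K+1)Te^{-1/(32R^2\bar w)},\qquad(m+1)e^{-1/(512\bar w)}\tag{11}$$

is at most $1/32$. By Hoeffding's inequality, the first bounds the probability that (5) fails.

**A simulated oracle.** Consider the region

$$\Omega_J=\{(y,z):z_J<1/4,\ \ y_l<1/2\text{ for all }l\ge J\}.$$

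On it, $\nabla G$ depends only on $(y_l,z_l)_{l<J}$. Moreover $\partial_{y_l}G=0$ for $l\ge J$, and $\partial_{z_l}G=0$ for $l>J$.

The simulation keeps a counter, starting from $J_{-1}=1$. On the query $x_k$ it sets

$$J_k=\min\{j\ge J_{k-1}:z_j(x_k)<1/4\}.$$

If there is no such $j\le T$, it sets $J_k=T+1$ and stops. Otherwise it answers by (6), with $\nabla G$ evaluated after setting $y_l=z_l=0$ for all $l\ge J_k$. The output $x_K$ counts as a last, unanswered query.

An answer given with counter $J$ uses only $W_{k,J,\cdot}$ and the variables $u_l,v_l,W_{k,l,\cdot}$ with $l<J$. It equals the true answer if $y_l(x_k)<1/2$ for all $l\ge J$.

**The simulation is faithful.** Fix $k$ and $l$. The event $\{J_k\le l\}$, and the query $x_k$ on that event, are determined without $v_l$. By Hoeffding's inequality,

$$\mathbb P\big(J_k\le l,\ y_l(x_k)\ge1/2\big)\le e^{-1/(32R^2\bar w)}.$$

By (11), with probability at least $31/32$ none of these events occurs. In that case the true and simulated runs agree until the simulation stops.

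**Each stage is slow.** Let $k_j$ be the first round with $J_k\ge j$, or $\infty$ if there is none. Call stage $j$ *short* if $k_{j+1}\le k_j+m<\infty$.

Condition on the seed and on all $u_l,v_l,W_{\cdot,l,\cdot}$ with $l<j$. This determines $k_j$ and, when it is finite, the run up to the query $x_{k_j}$. The vector $u_j$ remains uniform. From there consider an auxiliary run that holds the counter at $j$ for $m$ answers, or until round $K$. If stage $j$ is short, one of the at most $m+1$ queries of this run has $z_j\ge1/4$.

In each auxiliary round, coordinate $i\in I_2$ reveals the image of $W_{k,j,i}$ under an allowed map that is determined by earlier observations. The coordinates in $I_1$ reveal nothing about $u_j$. The likelihood therefore factors over $i$, and the signs $u_{j,i}$ stay independent given the observations.

Let $\mu_i$ be the posterior mean of $u_{j,i}$. By Bayes' rule, one round multiplies $\sqrt{1-\mu_i^2}$, in conditional expectation, by the affinity of the two observation laws. So at the end of the run $\mathbb E\sqrt{1-\mu_i^2}\ge1-m\eta$, and hence

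$$\mathbb E\mu_i^2\le2m\eta\le2^{-18}.$$

Markov's inequality gives $\mathbb P(2\sum_iw_i|\mu_i|\ge1/8)\le1/32$.

Given all the observations, each auxiliary query $x$ is fixed, and $z_j(x)$ has mean at most $2\sum_iw_i|\mu_i|$. By Hoeffding's inequality, it exceeds its mean by $1/8$ with probability at most $e^{-1/(512\bar w)}$. By (11), stage $j$ is short with probability at most $1/16$.

**Conclusion.** If the counter reaches $T+1$ by round $K$, then at most $K/(m+1)\le T/2$ stages are not short. By Markov's inequality, at least $T/2$ stages are short with probability at most $1/8$.

So with probability at least $1-\frac18-\frac1{32}-\frac1{32}>\frac12$, condition (5) holds, the two runs agree, and $J_K\le T$. On this event $y_T(x_k)<1/2$ for all $k\le K$. ∎

## APPENDIX F: Proof of Theorem 1

For independent centered variables $\xi_j$, we have $\mathbb E|\sum\xi_j|^p\le2\sum\mathbb E|\xi_j|^p$ when $1\le p\le2$ [24]. When $p\ge2$, we have $\|\sum\xi_j\|_{L^p}^2\le(p-1)\sum\|\xi_j\|_{L^p}^2$ [25]. So, given the past, $\|\tilde g_{k,i}-g_{k,i}\|_{L^p}\le2\bar\sigma_i$.

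Hence Lemma 1 applies conditionally to $X=\tilde g_{k,i}/\tau_i$. Let $\nu_{k,i}$ be the corresponding value of $\nu$, and put

$$Y_n=\sum_{k<n}\sum_{i\in\mathcal A}\tau_i\,\mathbb E(1+\nu_{k,i}^2).$$

We have $\lambda_\beta\le\lambda$ and $\tau_i\ge\epsilon_i$. By (2) and the definition of $\mathcal E_\beta$,

$$\lambda_\beta L_i\Big(\Phi(s_i)+\frac1{1-\beta}\Big)\le\tau_i\quad(i\in\mathcal A),\qquad\sum_i\tau_i\le2\mathcal E_\beta.$$

Lemma 1 now gives $\lambda_\beta V_n\le C_1Y_n$ for some $C_1\ge1$. It also gives, for $n\le K$,

$$\sum_{k<n}\mathbb E\langle g_k,\psi_k\rangle\ge\frac12\sum_{k<n}\sum_{i\in\mathcal A}\mathbb E|g_{k,i}|+\frac{Y_n}4-2K\mathcal E_\beta.$$

Take $\delta=\lambda_\beta/(16C_1)$, so that $2\delta^2V_n\le\delta Y_n/8$. By Lemma 2,

$$\mathbb Ef(\tilde x_n)-f^*+\frac\delta2\sum_{k<n}\sum_{i\in\mathcal A}\mathbb E|g_{k,i}|+\frac\delta8Y_n\le\Delta+2\delta K\mathcal E_\beta\le3\Delta.\tag{12}$$

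Thus the active coordinates contribute at most $6\Delta/(\delta K)\le C\mathcal E_\beta$ to the average.

For the other coordinates put $L'=\sum_{i\notin\mathcal A}L_i$. They satisfy $\epsilon_i=\Delta L_i/\mathcal E$, so $L'\le\min\{\mathcal E^2/\Delta,\|L\|_1\}$. By Cauchy–Schwarz and (7),

$$\sum_{i\notin\mathcal A}|g_{k,i}|\le\sqrt{L'}\Big(\sqrt{2(f(\tilde x_k)-f^*)}+\|\tilde x_k-x_k\|_L\Big).$$

By (12), $\mathbb Ef(\tilde x_k)-f^*\le3\Delta$ and $2\delta^2V_K\le3\Delta$. By the second claim of Lemma 2, these coordinates contribute at most

$$\sqrt6\,\mathcal E+\sqrt{\frac{3\Delta\|L\|_1}{(1-\beta)K}}\le C\mathcal E_\beta.$$

It remains to prove (3). Either $\epsilon_i\le\bar\sigma_i$ or $\epsilon_i\le\Phi(1)\lambda L_i$. Summing over $i$ gives

$$\mathcal E\le\frac{\|\sigma\|_1}{b^{1/r}}+\frac{C\Delta\|L\|_1}{K\mathcal E}.$$

Also $\min\{K,\Phi(s)\}\le C(1+\Lambda s^r)$, as one checks separately for $s\le1$, $1<s\le\sqrt K$ and $s>\sqrt K$. Hence $\epsilon_i\le C\lambda L_i+C(\Lambda\lambda L_i\bar\sigma_i^r)^{1/(r+1)}$. Summing gives

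$$\mathcal E\le\frac{C\Delta\|L\|_1}{K\mathcal E}+C\Big(\frac{\Lambda\Delta S}{N\mathcal E}\Big)^{1/(r+1)}.$$

Solving these two inequalities for $\mathcal E$ proves (3). ∎

## APPENDIX G: Proofs of Theorem 2 and Corollary 1

**Grouping the coordinates.** Translate so that $x_0=0$. Put $n_i=\epsilon_i/(\lambda L_i)\in[1,K]$. For each power of two $n\le K$, form the group $\{i:n\le n_i<2n\}$, and let $E_n$ be the sum of its $\epsilon_i$. There are at most $\log_2(2K)$ groups. Keep those with $E_n\ge\mathcal E/(2\log_2(2K))$. Their $E_n$ sum to at least $\mathcal E/2$.

Fix a kept group. By (4), each of its $\epsilon_i$ is at most $E_n/3$. So it splits into sets $I_1,I_2$, on each of which the $\epsilon_i$ sum to at least $E_n/3$. Let $w_i$ be $\epsilon_i$ divided by the sum over its set. Then $w_i\le3\epsilon_i/E_n$, and (4) implies the weight condition of Lemma 5.

Let $s$ be the minimum of $\bar\sigma_i/\epsilon_i$ over the group. Then $\Phi(s)\ge n$, so Lemma 3 supplies a $C_2/n$-close pair. Take $T$ and the random function $F$ of Lemma 5, and note that $nT\le CK$. On the coordinates of the group define

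$$f_n(x)=c_1E_n\,\lambda n\,F\big(x/(\lambda n)\big),$$

and scale the oracle (6) in the same way. If (5) fails, use instead $f_n=0$ with no noise. Let $f$ be the sum of the $f_n$ over the kept groups, drawn independently. The remaining coordinates have zero gradient and no noise.

**The assumptions hold.** Lemmas 3 and 4 give three bounds.

- The initial gap of $f_n$ is at most $Cc_1E_n\lambda K=Cc_1\Delta E_n/\mathcal E$.
- Assumption 2 holds with the constants $Cc_1E_nw_i/(\lambda n)\le6Cc_1L_i$.
- The noise of one call in coordinate $i$ has $L^p$ norm at most $c_1E_nw_iC_0\cdot2b^{1/r}s\le6C_0c_1\sigma_i$.

So for small $c_1$, every realization of $f$ satisfies Assumptions 1–3.

**The gradient stays large.** For a fixed group, regard the other groups and their oracles as part of the seed. The method then acts on this group as a method of the same class. By Lemmas 4 and 5, with probability at least $1/2$ we have $\min_k\|\nabla f_n(x_k)\|_1\ge c_1E_n/12$. The groups use disjoint coordinates, so

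$$\mathbb E\min_k\|\nabla f(x_k)\|_1\ge\sum_{n\text{ kept}}\frac{c_1E_n}{24}\ge\frac{c_1\mathcal E}{48}.$$

Some realization of $f$ attains at least this average. This proves Theorem 2. ∎

For Corollary 1, symmetry gives $\epsilon_i=\mathcal E/d$. So (4) holds for large $d$, and (2) becomes

$$\mathcal E^2=\frac{\Delta\|L\|_1}K\min\Big\{K,\Phi\Big(\frac{\|\sigma\|_1}{\sqrt b\,\mathcal E}\Big)\Big\}.$$

For $\varepsilon^2<\Delta\|L\|_1$, it follows that $\mathcal E\le\varepsilon$ if and only if

$$K\ge\frac{\Delta\|L\|_1}{\varepsilon^2}\,\Phi\Big(\frac{\|\sigma\|_1}{\sqrt b\,\varepsilon}\Big).$$

Apply Theorem 2, and apply Theorem 1 with $\beta=0$ and a uniformly chosen iterate as output. The formula follows from $\Phi(2s)\le C\Phi(s)$ and $\Phi(s)\asymp1+s^2(1+q^{-1}\log(1+s))$. ∎

## APPENDIX H: Proof of Theorem 3

Put $\gamma=1-\beta$ and $A=6K^2\sqrt\ell$. By (7), $\|g_0\|_1\le\sqrt{2\Delta\ell}$ and $\|g_k-g_{k-1}\|_1\le\delta\ell$. So we always have

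$$\|g_k\|_1\le3\sqrt{\ell\max\{\Delta,K\}}.$$

This already proves the theorem if $\Delta\ge K$ or $\|\sigma\|_1\ge K\sqrt\ell$. Assume that neither holds.

Then $|g_{k,i}|\le A/2$. Let $\psi_k$ be the conditional mean of $U_k$. The calculations of Appendix A give

$$\|\psi_k-g_k\|_1\le\frac{2\|\sigma\|_1^2}A\le\frac{\|\sigma\|_1}K,\qquad\mathbb E[U_{k,i}^2\mid\text{past}]\le\frac{\Lambda'}2(a+\sigma_i+|g_{k,i}|)^2.$$

As in [26, 5], unroll the momentum error:

$$m_{k+1}-g_k=-\beta^{k+1}g_0+\sum_{t=1}^k\beta^{k-t+1}(g_{t-1}-g_t)+\gamma\sum_{t=0}^k\beta^{k-t}(\psi_t-g_t)+M_k,$$

where $M_k=\gamma\sum_{t\le k}\beta^{k-t}(U_t-\psi_t)$.

A square-integrable sum $M$ of martingale differences, with predictable variation $\langle M\rangle$, satisfies $\mathbb E|M|\le3\,\mathbb E\langle M\rangle^{1/2}$. This follows by integrating Lenglart's inequality [27],

$$\mathbb P(|M|>t)\le\mathbb P(\langle M\rangle>t^2)+t^{-2}\,\mathbb E\min\{\langle M\rangle,t^2\}.$$

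Apply it to $M_{k,i}$. Then use $|g_{t,i}|\le|g_{k,i}|+\sum_{t<j\le k}|g_{j,i}-g_{j-1,i}|$ and Minkowski's inequality. With $\omega=3\sqrt{\gamma\Lambda'/2}=\frac14(\Lambda'/K)^{1/4}\le\frac14$, we get

$$\mathbb E|M_{k,i}|\le\omega\,\mathbb E\Big[a+\sigma_i+|g_{k,i}|+\sum_{j=1}^k\beta^{k-j}|g_{j,i}-g_{j-1,i}|\Big].$$

Summing over $i$ yields

$$\mathbb E\|m_{k+1}-g_k\|_1\le\beta^{k+1}\sqrt{2\Delta\ell}+\frac{5\delta\ell}{4\gamma}+\frac{\|\sigma\|_1}K+\omega(\sqrt\ell+\|\sigma\|_1)+\frac14\mathbb E\|g_k\|_1.$$

Assumption 2 gives

$$f(x_{k+1})\le f(x_k)-\delta\|g_k\|_1+2\delta\|m_{k+1}-g_k\|_1+\delta^2\ell/2.$$

Taking expectations and summing over $k$,

$$\frac1{2K}\sum_{k<K}\mathbb E\|g_k\|_1\le\frac\Delta{\delta K}+\frac{3\delta\ell}\gamma+\frac{2\sqrt{2\Delta\ell}}{\gamma K}+\frac{2\|\sigma\|_1}K+2\omega(\sqrt\ell+\|\sigma\|_1).$$

Finally, $1/(\delta K)=\delta\ell/\gamma=\sqrt{\ell/(\gamma K)}$ and $1/(\gamma K)=72\sqrt{\Lambda'/K}$. Since $N=K\ge\Lambda'$, the theorem follows. ∎
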